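\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\title{Morality with One Gadget: Checking Markov Blanket\\
Consistency Is Hard from Degree Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric family of Markov blankets is consistent with a DAG exactly when the
graph it defines is moral. Li, Korb and Allison stated that morality is
decidable in polynomial time up to maximum degree $4$ and NP-complete from
maximum degree $5$ on. We give a short hardness proof that uses a single gadget
on nine vertices. It applies to every maximum degree from $4$ on, so the degree
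$4$ case of their statement is false unless $\mathrm{P}=\mathrm{NP}$. We prove
all the other cases from first principles, and exhibit a moral graph on which
their degree $4$ algorithm can fail.
\end{abstract}

\section{Introduction}
The Markov blanket of a variable is a minimal set of other variables that
renders it independent of all the rest \citep{pearl1988}. When the distribution
is faithful to a directed acyclic graph (DAG), the blanket of $v$ is formed by
the parents of $v$, the children of $v$ and the other parents of those children.
These are the neighbours of $v$ in the moral graph of the DAG. Now suppose that
a candidate blanket $B(v)$ has been learned for every variable, and that
$u\in B(v)$ exactly when $v\in B(u)$. The sets $B(v)$ are then the neighbourhoods
of a unique undirected graph, and they are the blankets of some DAG if and only
if that graph is moral.

\citet{verma1993} showed that recognizing moral graphs is NP-complete.
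\citet{li2019} studied the problem for small blankets, that is, for bounded
maximum degree. Their main result has three parts: morality is decidable in
polynomial time for maximum degree at most $3$ (their Theorem 4.1), the same
holds for maximum degree $4$ (their Theorem 4.2), and the problem is NP-complete
for maximum degree $5$ and above (their Theorem 4.3).

This paper gives simpler proofs of the first and third parts. We do not prove
the second part, and it cannot be proved unless $\mathrm{P}=\mathrm{NP}$, because
our reduction already works for maximum degree $4$. The corrected result is that
\emph{morality is decidable in polynomial time for maximum degree at most $3$,
and NP-complete for each maximum degree $k\ge4$}. We know of no earlier hardness
proof for $k=4$. Section~\ref{sec:pre} fixes the terminology.
Section~\ref{sec:wrs} reproves the description of moral graphs by vertex
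elimination. Section~\ref{sec:complexity} contains the algorithm, the reduction
and a counterexample to the earlier degree $4$ argument. The only outside result
that the proofs assume is the NP-completeness of 3-SAT \citep{cook1971,karp1972}.

\section{Preliminary}
\label{sec:pre}
Graphs are finite and simple, and may be disconnected or empty. We write $N(x)$
for the set of neighbours of a vertex $x$, $N[x]$ for $N(x)\cup\{x\}$, and
$\Delta(G)$ for the maximum degree of $G$. In a DAG, $x\to y$ denotes an arc,
which makes $x$ a \emph{parent} of $y$ and $y$ a \emph{child} of $x$. The
\emph{family} of a vertex consists of the vertex and its parents.

\begin{defn}
The \textbf{moral graph} of a DAG $D$ is the undirected graph on the same
vertices in which two vertices are adjacent when some family contains both.
A graph is \textbf{moral} if it is the moral graph of some DAG.
\end{defn}

Thus, if $G$ is the moral graph of $D$, then
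\begin{itemize}
\item[(M1)] any two parents of a vertex are adjacent in $G$;
\item[(M2)] the ends of any edge of $G$ are joined by an arc of $D$ or have a
common child, and a common child forms a triangle with them in $G$.
\end{itemize}

\begin{defn}
A vertex $x$ is \textbf{simplicial} if $N(x)$ is a clique. To \textbf{eliminate}
a simplicial vertex $x$ is to delete it together with a chosen set $\epsilon$ of
edges between its neighbours, called its \textbf{excess}. We denote this step by
$x[\epsilon]$, or just by $x$ when $\epsilon$ is empty.
\end{defn}

\begin{defn}[\citealp{li2019}]
A graph is \textbf{weakly recursively simplicial} if it is empty, or if one
elimination turns it into a weakly recursively simplicial graph. A
\textbf{perfect elimination kit} is a sequence of eliminations that ends with
the empty graph.
\end{defn}

\begin{exmp}
A chordless $4$-cycle $rsvu$ has no simplicial vertex. After a vertex $a$
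adjacent to $u$ and $v$ is added, the sequence $a[uv],u,r,s,v$ is a perfect
elimination kit.
\end{exmp}

\section{Morality and elimination}
\label{sec:wrs}
The following equivalence is due to \citet{li2019}. Elimination was used earlier
as a sufficient test for morality by \citet{pearl1993}; see
\citet[Theorem 5.1]{verma1993}.

\begin{theorem}
\label{thm:kit}
For any graph $G$, the following are equivalent: $G$ is moral; $G$ is weakly
recursively simplicial; $G$ has a perfect elimination kit.
\end{theorem}
\begin{proof}
The third condition is the second with its recursion unrolled. By induction, it
remains to show that a non-empty graph is moral if and only if one elimination
turns it into a moral graph.

Let $G$ be the moral graph of $D$, and let $x$ be a vertex with no children.
Then $N[x]$ is the family of $x$, so $x$ is simplicial. Deleting $x$ from $D$
changes no other family, so the moral graph of $D-x$ is $G-x-\epsilon$ for some
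set $\epsilon$ of edges inside $N(x)$. Conversely, suppose that an elimination
$x[\epsilon]$ turns $G$ into the moral graph of a DAG. Adding $x$ to that DAG,
with parents $N(x)$ and no children, gives a DAG whose moral graph is $G$.
\end{proof}

\section{Complexity}
\label{sec:complexity}
The reduction of \citet{verma1993} has a $32$-vertex variable gadget, a
$22$-vertex clause gadget and an auxiliary gadget. Its analysis follows forced
arcs through the whole graph, until an unsatisfied clause closes a directed
cycle. \citet{li2019} keep the variable and clause gadgets and rewire them to
reach degree $5$. Our reduction has one kind of gadget, and every forced arc is
found inside one gadget or at an edge between two gadgets.

We treat the degrees in increasing order. Call a set $A$ of edges \emph{closed}
if every triangle has all or none of its edges in $A$.

\begin{lemma}
\label{lm:closed}
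If $G$ is moral and $A$ is closed, then $G-A$ is moral. Moreover, adding or
deleting a vertex of degree at most $1$ does not affect morality.
\end{lemma}
\begin{proof}
Let $G$ be the moral graph of $D$. Two edges of a clique that share an end lie
in a triangle, so every family has all or none of its edges in $A$. For each
vertex whose family is of the first kind, delete the arcs entering that vertex.
The resulting DAG has moral graph $G-A$. For the second statement, isolated
vertices are irrelevant, a new leaf can be made a child of its neighbour, and
the edge at a leaf is a closed set by itself.
\end{proof}

\begin{lemma}
\label{lm:deg3}
Let $G$ be moral with $\Delta(G)\le3$, and let $x$ be simplicial. The graph $G'$
obtained by deleting $x$ and all edges between its neighbours is moral.
\end{lemma}
\begin{proof}
If the edges of the clique $N[x]$ form a closed set, apply
Lemma~\ref{lm:closed}. Otherwise there is a triangle $uvy$ with $u,v\in N(x)$
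and $y\notin N[x]$. The degree bound gives $N[u]=N[v]=\{x,u,v,y\}$, and hence
$N(x)=\{u,v\}$. The only triangles meeting $\{x,u,v\}$ are therefore $xuv$ and
$uvy$, and their five edges form a closed set. By Lemma~\ref{lm:closed},
$G-\{x,u,v\}$ is moral. So is $G'$, which is this graph with two leaves $u,v$
attached to $y$.
\end{proof}

\begin{theorem}
\label{thm:deg3}
Morality is decidable in polynomial time for graphs with $\Delta(G)\le3$.
\end{theorem}
\begin{proof}
While a simplicial vertex exists, delete it and all edges between its
neighbours. This takes polynomial time. If the graph becomes empty, the input is
moral by Theorem~\ref{thm:kit}. Conversely, a moral input stays moral by
Lemma~\ref{lm:deg3}, so by Theorem~\ref{thm:kit} it has a simplicial vertex until
it is empty.
\end{proof}

The reduction relies on a necessary condition of \citet{pearl1993}; see
\citet[Proposition 4.1]{verma1993}.

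\begin{lemma}
\label{lm:square}
If $G$ is the moral graph of $D$, then every chordless $4$-cycle of $G$ has two
consecutive vertices with a common child in $D$.
\end{lemma}
\begin{proof}
Otherwise all four edges come from arcs, by (M2). The last vertex of the cycle
in a topological order of $D$ then has two non-adjacent parents, contrary to
(M1).
\end{proof}

Our gadget is shown in Figure~\ref{fg:gadget}. The idea of placing a stack of
three triangles on a $4$-cycle comes from the variable gadget of
\citet{verma1993}. There the stack is joined to the outside at its centre (our
$h$), which then has degree $5$. Here it is joined at its end $t$. The gadgets
are wired together as in the standard reduction from satisfiability to
independent set, the complement of the clique reduction of \citet{karp1972}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15]
\node (p) at (-0.6,2.1) {$p$};
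\node (h) at (-1.2,1.1) {$h$};
\node (t) at (-1.2,0) {$t$};
\node (r) at (0,1.1) {$r$};
\node (s) at (0,0) {$s$};
\node (u) at (1.2,1.1) {$u$};
\node (v) at (1.2,0) {$v$};
\node (a) at (2.4,1.1) {$a$};
\node (b) at (2.4,0) {$b$};
\foreach \i/\j in {r/s,s/v,v/u,u/r,p/r,p/h,r/h,s/h,s/t,h/t,u/a,v/a,v/b,a/b}
  \draw (\i) -- (\j);
\draw[dashed] (t) -- (-2.2,0.3);
\draw[dashed] (t) -- (-2.2,-0.3);
\draw[dashed] (a) -- (3.4,1.1);
\draw[dashed] (b) -- (3.4,0);
\node[left] at (-2.2,0) {\small clause edges};
\node[right] at (3.3,0.55) {\small conflict edges};
\end{tikzpicture}
\caption{The gadget for one occurrence of a literal: the union of the $4$-cycle
$rsvu$ and the triangles $prh$, $rsh$, $sht$, $uva$, $vab$. Dashed edges, when
present, lead to other gadgets.}
\label{fg:gadget}
\end{figure}

\begin{theorem}
\label{thm:hard}
For every fixed $k\ge4$, deciding morality is NP-complete for connected graphs
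with $\Delta(G)=k$.
\end{theorem}
\begin{proof}
The problem is in NP, since a DAG is a certificate.

We reduce from the satisfiability of formulas $\varphi$ in which each clause has
two or three literals and each literal occurs at most twice. Any 3-CNF can be
put in this form by the device of \citet{tovey1984}: if a variable has $m\ge2$
occurrences, give them new variables $y_1,\dots,y_m$, and force these to be
equal by adding the clauses $\bar y_j\vee y_{j+1}$, with indices modulo $m$. Say
that two occurrences in $\varphi$ \emph{conflict} if their literals are
negations of each other. Each occurrence conflicts with at most two others.

\medskip\noindent\emph{Construction.}
The graph $G$ has one copy of the gadget for each occurrence of a literal in
$\varphi$, and the following further edges.
\begin{enumerate}
\item \emph{Clause edges.} For each clause, join the vertices $t$ of its two or
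three gadgets pairwise.
\item \emph{Conflict edges.} For each conflicting pair, join $a$ or $b$ in one
gadget to $a$ or $b$ in the other, using no vertex twice.
\end{enumerate}
This takes polynomial time, and $\Delta(G)=4$. A triangle that is not inside a
gadget has a vertex with two neighbours outside its own gadget, and only a
vertex $t$ can have two. Hence every triangle lies inside a gadget or consists
of the clause edges of one clause.

\medskip\noindent\emph{If $G$ is moral, then $\varphi$ is satisfiable.}
Let $G$ be the moral graph of $D$. We claim that in every gadget
\begin{equation}
\label{eq:choice}
h\to t \qquad\text{or}\qquad v\to a\to b.
\end{equation}
The only triangles on edges of the cycle $rsvu$ are $rsh$ and $uva$. By
Lemma~\ref{lm:square}, either $r,s$ are parents of $h$, or $u,v$ are parents of
$a$. In the first case, consider the edge $ht$. The arc $t\to h$ is excluded by
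(M1), since $t$ and $r$ are not adjacent. A common child is excluded too, since
the only common neighbour of $h$ and $t$ is $s$, a parent of $h$. So $h\to t$ by
(M2). In the second case, the same argument with $u,v,a,b$ in place of $r,s,h,t$
gives $a\to b$. This proves \eqref{eq:choice}.

Call an occurrence \emph{selected} if $v\to a\to b$ in its gadget. In every
clause, (M2) applied to a clause edge shows that some vertex $t$ has a parent
outside its gadget. That parent is not adjacent to the vertex $h$ of this
gadget, so (M1) excludes $h\to t$. By \eqref{eq:choice}, the clause has a
selected occurrence.

A conflict edge lies in no triangle. By (M2) it comes from an arc, and by (M1)
the head of this arc has no other parent. In a selected gadget, however, both
$a$ and $b$ have a parent inside the gadget. So no two selected occurrences
conflict, and making all selected literals true satisfies $\varphi$.

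\medskip\noindent\emph{If $\varphi$ is satisfiable, then $G$ is moral.}
Fix a satisfying assignment, and call each gadget true or false according to its
literal. We eliminate $G$ in three rounds. At its turn, each vertex has either
at most one neighbour or exactly two adjacent neighbours.
\begin{enumerate}
\item In each true gadget, eliminate
\[ p[rh],\quad h[st],\quad t[\epsilon], \]
where $\epsilon$ consists of the edge between the remaining neighbours of $t$ if
there are two, and is empty otherwise. The first $t$ eliminated in a clause
removes all the clause edges of that clause. Every clause has a true gadget, so
no clause edge survives this round.
\item In each false gadget, eliminate
\[ p,\quad t,\quad h[rs],\quad r,\quad s,\quad u,\quad v[ab],\quad a,\quad b. \]
Every conflict edge has an end in a false gadget, so no conflict edge survives
this round.
\item In each true gadget, eliminate
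\[ b,\quad a[uv],\quad u,\quad r,\quad s,\quad v. \]
\end{enumerate}
Nothing is left, so $G$ is moral by Theorem~\ref{thm:kit}.

\medskip\noindent\emph{Connectedness and exact degree.}
Let $x_1,\dots,x_n$ be the variables of the original 3-CNF. Before splitting
them, add the tautologies $x_i\vee\bar x_i\vee x_1$ for all $i$. The conflict
edges and the clauses $\bar y_j\vee y_{j+1}$ connect all the gadgets that come
from one $x_i$, and the tautologies connect these to the gadgets of $x_1$. So
$G$ is connected. Finally, attach $k-4$ leaves to one vertex of degree $4$. The
maximum degree becomes $k$, and morality is unaffected by
Lemma~\ref{lm:closed}.
\end{proof}

By the case $k=4$, Theorem 4.2 of \citet{li2019} is equivalent to
$\mathrm{P}=\mathrm{NP}$. An error in its proof can be shown without any
complexity assumption. Their Lemma 4.8 concerns a simplicial vertex placed like
our $p$, when $t$ is not simplicial, and asserts that the step $p[rh]$ preserves
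morality. (Their $v_1,\dots,v_7$ are our $p,h,t,r,s,u,v$.) Their Algorithm 2
takes this step once all simplicial vertices are of this kind.

\begin{exmp}
Take a gadget and a second, primed copy from which $a'$ and $b'$ have been
deleted. Add the edges $tt'$ and $bu'$. This graph has $16$ vertices and maximum
degree $4$. It is moral, since it has the perfect elimination kit
\[
p[rh],\ h[st],\ t,\ p',\ t',\ h'[r's'],\ r',\ s',\ v',\ u',\ b,\ a[uv],\ u,\ r,\ s,\ v.
\]
Its only simplicial vertices are $p$ and $p'$, and both are of the kind just
described. After the step $p'[r'h']$, no edge of the chordless cycle $r's'v'u'$
lies in a triangle, so the remaining graph is not moral by
Lemma~\ref{lm:square}. Thus their Lemma 4.8 fails, and their algorithm rejects
this moral graph if it starts at $p'$.
\end{exmp}

\section{Conclusion}
Greedy elimination decides morality up to maximum degree $3$, and one
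nine-vertex gadget shows that the problem is NP-complete for every larger
maximum degree. This recovers the degree $3$ and degree $5$ theorems of
\citet{li2019} and the theorem of \citet{verma1993}, and it moves degree $4$ to
the hard side. For structure learning, it means that checking the consistency of
a symmetric family of Markov blankets is NP-complete even when no blanket has
more than four variables.

\end{document}
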